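# An Exact Generalization Formula for the Over-Parameterized Gibbs Algorithm

Claude

*Autonomous unpublished manuscript*

**Abstract.** The generalization error of the Gibbs algorithm is proportional to the symmetrized KL information between its weights and its training set. We evaluate this quantity for two-layer networks in which both layers are trained and the width is much larger than the sample size. The data distribution and the bounded hidden units are arbitrary, and the bounded loss need not be convex. One spectral condition is needed, and every problem satisfies it at all but boundedly many scales of the sample size. The training error, test error, mutual information and lautum information are given by single-letter formulas, evaluated at the near-minimizers of one population-level variational problem. For noisy multi-index classification, in a range of widths, we solve this problem in closed form down to zero temperature. There the network compresses the label noise at Shannon's rate–distortion limit, and a random interpolating network has exactly the nearest-neighbor risk.

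## 1 Introduction

A network with more hidden units than training samples can typically fit any labels. How much it overfits depends jointly on the data, the architecture and the algorithm. The Gibbs algorithm is a natural place to study this dependence, because Aminian et al. (2021) proved that its generalization error at inverse temperature $\alpha$ is exactly
$$\overline{\mathrm{gen}}=\frac{I(W;S)+L(W;S)}{\alpha}. \tag{1}$$
Here $I$ and $L$ are the mutual and lautum information between the weights $W$ and the training set $S$. They evaluated (1) for mean estimation and proposed the over-parameterized case as future work.

For a network, however, (1) involves a non-log-concave distribution in very high dimension. The general bound $\alpha/(2n)$ for $n$ samples (Raginsky et al., 2016) does not depend on the data or the network, and it is vacuous once $\alpha\ge2n$. This paper evaluates both terms of (1) for $\alpha$ proportional to $n$, the scale at which the algorithm starts to memorize.

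### 1.1 Problem Formulation

Let $S=\{Z_i\}_{i=1}^n$ consist of i.i.d. copies of $Z=(X,Y)$. A *unit* is a function $\varphi_v(x)\in[-1,1]$, jointly measurable in the input $x$ and a parameter $v$. All spaces are standard Borel. The network of width $N$ with weights $W=(A,V)$ is
$$f_W(x)=\frac1{\sqrt N}\sum_{j=1}^N A_j\,\varphi_{V_j}(x).$$
Under the prior $\pi$, the weights are independent, with $A_j\sim g:=\mathcal N(0,1)$ and $V_j\sim\gamma$ for an arbitrary law $\gamma$.

For a loss $\ell(t,y)\in[0,1]$, let $L_E(W,S)=\frac1n\sum_i\ell(f_W(X_i),Y_i)$ and $L_P(W)=\mathbb E_Z\,\ell(f_W(X),Y)$. The Gibbs algorithm with $\alpha=\beta n$ is
$$P_{W|S}(dw)=\frac{e^{-\beta nL_E(w,S)}}{\mathcal Z(S)}\,\pi(dw),$$
and $\overline{\mathrm{gen}}=\mathbb E[L_P-L_E]$. We write $D$ for the KL divergence and $D_{\mathrm{SKL}}(P\|Q)=D(P\|Q)+D(Q\|P)$. The lautum information is $L(W;S)=D(P_W\otimes P_S\|P_{W,S})$.

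Let $\mathcal H=L^2(P_X)$, with norm $\|\cdot\|$. The prior kernel $K=\int\varphi_v\otimes\varphi_v\,d\gamma$ is a positive operator on $\mathcal H$ with trace at most $1$. We let $n\to\infty$ with $\beta\in(0,\infty)$ fixed. The data distribution, units, prior and loss may all depend on $n$, subject to three assumptions.

* **(A1) Over-parameterization.** $N/n\to\infty$.
* **(A2) Spectral splitting.** $K=K_0+K_1$ with $K_0,K_1\succeq0$, where $m:=\operatorname{rank}K_0=o(n)$ and $n\|K_1\|_{\mathrm{HS}}^2\to0$. We put $\kappa^2(x)=K_1(x,x)\in[0,1]$.
* **(A3) Loss.** Either $\ell(\cdot,y)$ is $B$-Lipschitz for a fixed $B$, or $\ell(t,y)=\mathbf 1\{yt\le0\}$ with $y=\pm1$ and $\kappa\ge\kappa_0$ for a fixed $\kappa_0>0$.

Logarithms are natural, $h$ is the binary entropy, and $G$ is the distribution function of $g$. The notation $a\ll b$ means $a/b\to0$.

### 1.2 Contributions

The main result (Theorem 1) is the single-letter formula
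$$\overline{\mathrm{gen}}=\frac1\beta\,\mathbb E\,D_{\mathrm{SKL}}(q_{F,Z}\|g)+o(1).$$
Here $q_{F,Z}$ is a Gibbs distribution on the real line, and $F$ asymptotically minimizes an explicit functional that does not involve the training set. The two halves of the divergence give $I(W;S)/n$ and $L(W;S)/n$. The labels need not come from a teacher drawn from the prior, and the inputs need not be Gaussian.

Theorem 2 evaluates the formula for the 0–1 loss under label noise and extends the resulting error formulas to $\beta=\infty$.

### 1.3 Motivations for the Model

**Bayesian networks:** Up to normalization of the loss, $\alpha\asymp n$ is the scaling of a Bayesian posterior. The prior $\pi$ with Gaussian $\gamma$ is the standard one for two-layer networks.

**Random interpolators:** For the 0–1 loss and $\beta=\infty$, the algorithm conditions the prior on zero training error. This is the "guess and check" model of learning (Buzaglo et al., 2024).

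**General units:** A unit may be a tanh neuron, a convolutional channel, or a deep subnetwork with its own weights, provided its output is bounded.

### 1.4 Other Related Works

**Gibbs algorithm:** Maurer (2025) and Maurer et al. (2025) prove data-dependent upper bounds at low temperature. Chen et al. (2023) analyze information criteria for an over-parameterized random feature model, whose hidden layer is frozen. Vaintrob and Hänni (2026) use network compression to prove learnability results in mean-field scaling.

**Exact asymptotics:** Rigorous formulas for networks with a trained hidden layer have mostly assumed Gaussian inputs and a matched teacher (Aubin et al., 2018; Camilli et al., 2023). Camilli et al. (2026) treat single-layer networks. Kernel renormalization (Pacelli et al., 2023) makes non-rigorous predictions for the squared loss at width proportional to $n$.

**Origins of the ingredients:** Penalties like our $R$ below appear in adaptive-kernel theories (Seroussi et al., 2023). They also appear as large-deviation rate functions on a fixed finite set of inputs (Papagiannouli et al., 2026). Rubin et al. (2025) obtain sample-size lower bounds from a Chernoff bound on the prior. In kernel regression, the spectral tail is known to act as a ridge term (Mei et al., 2022). Our effective loss $\tilde\ell$ is the log-moment generating function of lossy coding with a mismatched codebook (Dembo and Kontoyiannis, 2002). What we add is a proof that these objects determine the errors of the fully trained network as $n$ and $N$ grow together.

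## 2 Generalization Error of the Over-Parameterized Gibbs Algorithm

For $f\in\mathcal H$ and $z=(x,y)$, define an effective loss and a scalar Gibbs distribution:
$$\tilde\ell(f,z)=-\log\int e^{-\beta\ell(f(x)+\kappa(x)\xi,\,y)}g(d\xi),$$
$$q_{f,z}(d\xi)=e^{\tilde\ell(f,z)-\beta\ell(f(x)+\kappa(x)\xi,\,y)}\,g(d\xi).$$
Let $e_P(f)$ be the mean of $\ell(f(X)+\kappa(X)\xi,Y)$ when $\xi\sim g$ is independent of $Z$. Let $e_E(f)$ be its mean when $\xi\sim q_{f,Z}$. With $\Lambda(f)=\mathbb E_Z\tilde\ell(f,Z)$, we have
$$\mathbb E_ZD(q_{f,Z}\|g)=\Lambda(f)-\beta e_E(f),\qquad \mathbb E_ZD(g\|q_{f,Z})=\beta e_P(f)-\Lambda(f). \tag{2}$$

For a probability measure $\nu$ on the unit parameters and $b\in L^2(\nu)$, set
$$\operatorname{cost}(\nu,b)=\frac1{2n}\int b^2d\nu+\frac NnD(\nu\|\gamma),$$
$$R(f)=\inf\Big\{\operatorname{cost}(\nu,b):\ f=\int b(v)\varphi_v\,\nu(dv)\Big\}.$$
Fixing $\nu=\gamma$ gives the ridge penalty of the kernel $K$. The freedom to change $\nu$ represents feature learning. Finally, let
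$$J(f)=\Lambda(f)+R(f),\qquad J^*=\inf_{f\in\mathcal H}J(f).$$

**Theorem 1.** *Under (A1)–(A3), there is a random function $F\in\mathcal H$ with $\mathbb EJ(F)=J^*+o(1)$ such that, for $Z$ independent of $F$,*
$$\mathbb EL_P=\mathbb Ee_P(F)+o(1),\qquad \mathbb EL_E=\mathbb Ee_E(F)+o(1),$$
$$\frac{I(W;S)}n=\mathbb ED(q_{F,Z}\|g)+o(1),\qquad \frac{L(W;S)}n=\mathbb ED(g\|q_{F,Z})+o(1).$$
*In particular, $\overline{\mathrm{gen}}=\beta^{-1}\mathbb ED_{\mathrm{SKL}}(q_{F,Z}\|g)+o(1)$. Moreover, $-\frac1n\mathbb E\log\mathcal Z(S)=J^*+o(1)$.*

**Sketch of Proof:** Split $f_W$ into a signal, which lies in the top $o(n)$ eigendirections of the *trained* kernel, and a remainder. The signal can be reconstructed from $\sqrt{nN}$ randomly chosen units and $o(n)$ further nats. These units are a vanishing fraction of the network, so they carry only $o(n)$ nats about $S$. Hence the signal cannot overfit.

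The remainder behaves at a fresh input like $\mathcal N(0,\kappa^2(x))$, and no change of measure costing $O(n)$ nats can alter this. These two facts give a lower bound on the free energy, and an explicit algorithm attains it. Every intermediate inequality is therefore tight, which identifies both errors and $I(W;S)$. Identity (1) then gives $L(W;S)$. The full proof is in Appendix A. ∎

### 2.1 General Properties

By Markov's inequality, $J(F)-J^*\to0$ in probability. So, up to $o(1)$, the generalization error lies between the infimum and supremum of $e_P-e_E$ over the near-minimizers of $J$. It is determined whenever these agree, as they do in the examples below. If near-minimizers with different errors tie, the theorem does not give their relative weights.

For Lipschitz losses, (A2) excludes no data distribution. It excludes only a few scales of $n$.

**Corollary 1** (proved in Appendix B)**.** *For all $\delta,\beta,B>0$ there is $M<\infty$ with the following property. Take any data distribution, units, prior $\gamma$ and $B$-Lipschitz loss with values in $[0,1]$. For all $n$ outside at most $M$ dyadic intervals and all $N\ge Mn$, the conclusions of Theorem 1 hold with errors at most $\delta$, with $K_0$ a spectral truncation of $K$.*

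The formula also shows that overfitting is controlled by the spectral tail of the prior kernel, even when the hidden layer learns features.

**Corollary 2** (proved in Appendix B)**.** *Under (A1) and (A2), a $B$-Lipschitz loss satisfies*
$$0\le\overline{\mathrm{gen}}\le\beta B^2\operatorname{tr}K_1+o(1).$$

### 2.2 Example: Random Labels in High Dimension

Let $X\in\mathbb R^d$ satisfy $|X|^2=d$ and $\mathbb Ee^{w\cdot X}\le e^{c|w|^2}$ for all $w$, with $c$ fixed. The uniform laws on the sphere and on $\{\pm1\}^d$ qualify. Let
$$\varphi_v(x)=\sigma\big(v_0+v'\cdot x/\sqrt d\big),\qquad \gamma=\mathcal N(0,I_{d+1}), \tag{3}$$
where $\sigma:\mathbb R\to[-1,1]$ is fixed, Lipschitz and non-constant. If $d^{\,l}\ll n\ll d^{\,l+1}$ for a fixed integer $l\ge1$, then (A2) holds with $\kappa$ a positive constant.

Take the 0–1 loss and uniformly random labels, and put $\varepsilon_\beta=1/(1+e^\beta)$. For every width $N\gg n$, Theorem 1 gives
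$$\overline{\mathrm{gen}}\to\tfrac12\tanh\tfrac\beta2,\qquad \frac{I(W;S)}n\to\log2-h(\varepsilon_\beta),\qquad \frac{L(W;S)}n\to\log\cosh\tfrac\beta2 .$$
Details are in Appendix B.

## 3 Generalization Error under Label Noise

We now let the labels depend on the input through
$$\mathbb P(Y=1\mid X)=\eta(\Theta^\top X),$$
where $\eta:\mathbb R^r\to[0,1]$ is a fixed continuous function and $\Theta\in\mathbb R^{d\times r}$ has unit columns. Let $\varepsilon=\min\{\eta,1-\eta\}$, evaluated at $\Theta^\top X$, be the conditional Bayes error. For $\beta=\infty$, the algorithm samples $\pi$ conditioned on $L_E=0$, with any convention when that event is null. We set $\varepsilon_\infty=0$.

**Theorem 2** (proved in Appendix C)**.** *Take the inputs and units of Section 2.2 and the 0–1 loss. Suppose that $d^{\,l}\ll n\ll d^{\,l+1}$ and $n\log n\ll N\ll n^2/d$. For every fixed $\beta\in(0,\infty]$,*
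$$\mathbb EL_E=\mathbb E\min\{\varepsilon,\varepsilon_\beta\}+o(1),\qquad 
\mathbb EL_P=\mathbb E\Big[\varepsilon+\frac{(1-2\varepsilon)(\varepsilon-\varepsilon_\beta)_+}{1-2\varepsilon_\beta}\Big]+o(1).$$
*For $\beta<\infty$, also $I(W;S)/n=\mathbb E\,[h(\varepsilon)-h(\varepsilon_\beta)]_++o(1)$.*

The answer does not depend on the activation, on $l$, or on the width within this range. If $\varepsilon\le\varepsilon_\beta$ everywhere, the network attains the Bayes risk and $\overline{\mathrm{gen}}\to0$. An input contributes to the limiting generalization error exactly when $\beta>\log\frac{1-\varepsilon}{\varepsilon}$.

**Remark 1 (Optimal Compression).** The formulas for $\mathbb EL_E$ and $I(W;S)/n$ are the reverse water-filling parameterization of the conditional rate–distortion function of $Y$ given $X$, under Hamming distortion. By Shannon's converse, no algorithm with the same training error can have asymptotically smaller $I(W;S)/n$.

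**Remark 2 (Previous Results).** At $\beta=\infty$ the test error is $\mathbb E[2\varepsilon(1-\varepsilon)]+o(1)$, the nearest-neighbor risk of Cover and Hart (1967). Nakkiran and Bansal (2020) observed empirically that interpolating networks reproduce label noise at test time. Harel et al. (2024) proved upper bounds of this type for threshold networks with binary weights. Theorem 2 gives an equality for Gaussian weights, together with the whole temperature path. The condition $N\ll n^2/d$ is used only to make the target cheap under $R$. That step follows the "specialization" pattern of Rubin et al. (2025).

## 4 Conclusion

An over-parameterized Gibbs algorithm decomposes into a signal, which solves a regularized population problem and does not overfit, and a Gaussian remainder, which runs a scalar Gibbs algorithm at each training point. This evaluates the symmetrized KL information without convexity or a matched teacher. The proof does not cover unbounded units or losses, widths $N=O(n)$, or deep networks whose units share trained weights.

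## A Proof of Theorem 1

### A.1 Preliminaries

Constants $C$ do not depend on $n$ and may change from line to line. Eigenvectors and other selections are chosen measurably.

We use the Donsker–Varadhan inequality
$$\mathbb E_Q\psi\le D(Q\|P)+\log\mathbb E_Pe^\psi. \tag{4}$$
If $\psi$ is $\varsigma$-sub-Gaussian under $P$, it gives
$$\mathbb E_Q\psi\le\mathbb E_P\psi+\varsigma\sqrt{2D(Q\|P)}. \tag{5}$$
For a function of $k$ independent variables with bounded differences $c$, one may take $\varsigma=c\sqrt k/2$. For a function of a standard Gaussian vector, one may take its Lipschitz constant. We also use *superadditivity*: the divergence from a product measure is at least the sum of the divergences of the marginals on disjoint blocks.

A trace-class operator $\sum_i u_i\otimes u_i'$ has diagonal $\sum_iu_iu_i'\in L^1(P_X)$. The map $\operatorname{diag}$ is a linear contraction from the trace norm $\|\cdot\|_1$ to $L^1$, and $\kappa^2=\operatorname{diag}K_1$.

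Assumption (A3) has two consequences. First, $e_P$, $e_E$ and $\Lambda$ are $C$-Lipschitz on $\mathcal H$. For the 0–1 loss, this is because they depend on $f(x)$ smoothly through $G(f(x)/\kappa(x))$.

Second, for each fixed $\zeta>0$ there are $[0,1]$-valued functions $\ell_\zeta$ and $\omega_\zeta$, Lipschitz in $t$ uniformly in $n$ and $y$, such that
$$|\ell-\ell_\zeta|\le\omega_\zeta,\qquad \int\omega_\zeta(t+\kappa(x)\xi,y)\,g(d\xi)\le\zeta\quad\text{for all }t,x,y. \tag{6}$$
For a Lipschitz loss, take $\ell_\zeta=\ell$ and $\omega_\zeta=0$. For the 0–1 loss, take $\ell_\zeta=\min\{1,(1-yt/(\zeta\kappa_0))_+\}$ and $\omega_\zeta=(1-|t|/(\zeta\kappa_0))_+$.

### A.2 The Spectrum of the Trained Kernel

Put
$$\rho=\sqrt n\,\|K_1\|_{\mathrm{HS}}+(n/N)^{1/4}\to0,\qquad m'=m+\lceil\sqrt\rho\,n\rceil=o(n).$$
Given units $V_1,\dots,V_k$, define $\Phi:\mathbb R^k\to\mathcal H$ by $\Phi a=k^{-1/2}\sum_ja_j\varphi_{V_j}$. Then $\|\Phi\|_{\mathrm{HS}}\le1$. Let $\Pi$ project onto the top $m'$ eigenvectors of $\Phi^*\Phi$, and let $\Psi=\Phi(I-\Pi)$.

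**Lemma 1.** *If $k\ge\sqrt{nN}$ and $D(P_V\|\gamma^{\otimes k})\le Cn$, then*
$$n\,\mathbb E\|\Psi\|_{\mathrm{op}}^2\to0,\qquad \mathbb E\|\operatorname{diag}\Psi\Psi^*-\kappa^2\|_{L^1}\to0.$$

*Proof.* Let $\hat K=\Phi\Phi^*$, and let $P$ project onto the orthogonal complement of the range of $K_0$. Let $\tau$ be the sum of the $n$ largest eigenvalues of $P\hat KP$.

Under $\gamma^{\otimes k}$ we have $\mathbb E\|P\hat KP\|_{\mathrm{HS}}^2\le\|K_1\|_{\mathrm{HS}}^2+1/k$. Hence $\mathbb E\tau\le\rho$ by Cauchy–Schwarz. The sum of the top $n$ eigenvalues is monotone and subadditive on positive operators, so replacing one unit changes $\tau$ by at most $1/k$. By (5), $\mathbb E\tau\le C\rho$ under $P_V$.

The min–max principle gives $\lambda_{m+j}(\hat K)\le\lambda_j(P\hat KP)\le\tau/j$ for $j\le n$. Therefore $n\|\Psi\|_{\mathrm{op}}^2\le\tau/\sqrt\rho$, which proves the first claim.

Next, $\Psi-P\Phi=(I-P)\Psi-P\Phi\Pi$. The two terms have orthogonal ranges and $m'\le n$ for large $n$, so
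$$\|\Psi-P\Phi\|_{\mathrm{HS}}^2\le m\|\Psi\|_{\mathrm{op}}^2+\tau .$$
Since $\Psi\Psi^*-P\hat K=(\Psi-P\Phi)\Phi^*$, this gives $\mathbb E\|\Psi\Psi^*-P\hat K\|_1\to0$.

The function $\operatorname{diag}P\hat K$ is the average of the functions $\varphi_{V_j}\cdot P\varphi_{V_j}$. Each has norm at most $1$ in $\mathcal H$ and has $\gamma$-mean $\operatorname{diag}PK_1$. Thus $\|\operatorname{diag}P\hat K-\operatorname{diag}PK_1\|$ has mean at most $k^{-1/2}$ under $\gamma^{\otimes k}$, and it has bounded differences $2/k$. By (5), its mean under $P_V$ is $O(\rho)$.

Finally, $\|K_1-PK_1\|_1\le\sqrt m\|K_1\|_{\mathrm{HS}}\to0$. The last three estimates prove the second claim. ∎

### A.3 A Converse for All Algorithms

**Proposition 1.** *Let $P_{W|S}$ be any algorithm that is invariant under permutations of the samples and satisfies $\mathbb ED(P_{W|S}\|\pi)\le Cn$. There is a random $F\in\mathcal H$ such that, for every fixed $\beta<\infty$,*
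$$\mathbb EL_P=\mathbb Ee_P(F)+o(1), \tag{7}$$
$$\beta\,\mathbb EL_E+\tfrac1nI(W;S)\ge\mathbb E\Lambda(F)+2\big(\mathbb EL_E-\mathbb Ee_E(F)\big)^2-o(1), \tag{8}$$
$$\tfrac1nD(P_W\|\pi)\ge\mathbb ER(F)-o(1). \tag{9}$$

The proof uses three lemmas. By convexity and the chain rule,
$$D(P_V\|\gamma^{\otimes N})+\mathbb ED(P_{A|V}\|g^{\otimes N})=D(P_W\|\pi)\le Cn. \tag{10}$$
Build $\Phi,\Pi,\Psi$ from all $N$ units. Write $a=\Pi A$ and $s=\Phi a$, so that $f_W=s+\Psi A$.

Let $U$ be a uniformly random subset of $[N]$ of size $k=\lceil\sqrt{nN}\rceil$, independent of $(W,S)$. For $E\subset[N]$, put
$$s_E=\frac{\sqrt N}{|E|}\sum_{j\in E}a_j\varphi_{V_j}.$$

**Lemma 2.** *There are $\delta\to0$, $\theta_n=o(n)$, a finite set $\mathcal T\ni0$ of functions determined by $(U,V_U)$, and a function $T\in\mathcal T$ determined by $(U,W)$, such that:*

1. *$\log|\mathcal T|\le\theta_n$.*
2. *On an event of probability $1-o(1)$, both $\|T-s\|$ and $\|T-s_{U^c}\|$ are at most $4\delta$. Off this event, $T=0$.*
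3. *$I(T;S)=o(n)$.*

*Proof.* Applying (4) conditionally on $V$, with (10), gives $\mathbb E|a|^2/4\le Cn+\frac{m'}2\log2$. So $\mathbb E|a|^2\le Cn$.

As in Maurey's sampling argument, $s_E$ is a sample mean, without replacement, of the vectors $\sqrt Na_j\varphi_{V_j}$. Their average is $s$. Hence, for both $E=U$ and $E=U^c$,
$$\mathbb E\|s_E-s\|^2\le\mathbb E|a|^2/|E|\to0 .$$

Build $\Phi_U,\Pi_U,\Psi_U$ from the units in $U$. Then $s_U=\Phi_Ua'$, where $a'=\sqrt{N/k}\,a_U$ and $\mathbb E|a'|^2=\mathbb E|a|^2$. Lemma 1 applies to $V_U$, so $\|\Psi_Ua'\|\to0$ in probability. Let $\delta\to0$ slowly enough that $Q:=\lceil\sqrt{nm'}/\delta^2\rceil=o(n)$ and that the event
$$|a'|\le\sqrt n/\delta,\qquad \max\{\|s_U-s\|,\ \|s_{U^c}-s\|,\ \|\Psi_Ua'\|\}\le\delta$$
has probability $1-o(1)$.

Expand $\Phi_U\Pi_Ua'$ in the leading orthonormal eigenfunctions of $\Phi_U\Phi_U^*$, of which at most $m'$ are needed. Its coordinates are $\sqrt{\lambda_i}\,c_i$, with $\sum\lambda_i\le1$ and $\sum c_i^2\le|a'|^2$. Their $\ell^1$ norm is therefore at most $|a'|$. On the event, define $T$ by rounding each coordinate toward zero to a multiple of $\delta/\sqrt{m'}$. The rounding error has norm at most $\delta$, which gives item 2.

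The resulting integer vector has $\ell^1$ norm at most $Q$. There are at most $2^{m'}\binom{m'+Q}{m'}\le2^{2m'+Q}$ such vectors. This defines $\mathcal T$ and gives item 1. The members of $\mathcal T$ are finite combinations of units, so they are defined pointwise.

For item 3, apply superadditivity to $\lfloor N/k\rfloor$ disjoint random sets of size $k$:
$$I(U,V_U;S)\le\mathbb ED(P_{V_U|S,U}\|\gamma^{\otimes k})\le\frac{Cn}{\lfloor N/k\rfloor}=o(n).$$
Then $I(T;S)\le I(U,V_U;S)+\theta_n=o(n)$. ∎

**Lemma 3.** *Let $w(t,z)$ be measurable with $|w|\le C$, and let $\chi:[0,1]\to\mathbb R$ be a fixed Lipschitz function. Let $Z$ and $\xi\sim g$ be independent of each other and of $(U,W)$. Then*
$$\mathbb E\big[w(T,Z)\,\chi(\ell(f_W(X),Y))\big]=\mathbb E\big[w(T,Z)\,\chi(\ell(T(X)+\kappa(X)\xi,Y))\big]+o(1).$$

*Proof.* First consider a bounded function $\psi(t,y)$, Lipschitz in $t$, in place of $\chi\circ\ell$. By Lemma 2, we may replace $f_W$ by $T+\Psi A$. Fix $(U,V)$, and for $t\in\mathcal T$ let
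$$H_t(A)=\mathbb E_Z\big[w(t,Z)\,\psi(t(X)+(\Psi A)(X),Y)\big].$$
This function of $A$ is $C\|\Psi\|_{\mathrm{op}}$-Lipschitz. Its mean under $g^{\otimes N}$ is
$$\bar H_t=\mathbb E_{Z,\xi}\big[w(t,Z)\,\psi(t(X)+\hat\kappa(X)\xi,Y)\big],\qquad\hat\kappa^2=\operatorname{diag}\Psi\Psi^*.$$

The function $\max_t|H_t-\bar H_t|$ has the same Lipschitz bound. By the sub-Gaussian maximal inequality, its Gaussian mean is at most $C\|\Psi\|_{\mathrm{op}}\sqrt{\theta_n+1}$. By (5), its mean under $P_{A|V}$ is at most
$$C\|\Psi\|_{\mathrm{op}}\Big(\sqrt{\theta_n+1}+\sqrt{D(P_{A|V}\|g^{\otimes N})}\Big).$$
The expectation of this bound tends to zero by Cauchy–Schwarz, (10) and Lemma 1. Replacing $\hat\kappa$ by $\kappa$ costs at most $C\|\hat\kappa^2-\kappa^2\|_{L^1}^{1/2}$, whose expectation also vanishes.

Now apply this case to $\psi=\chi\circ\ell_\zeta$, and also to $\psi=\omega_\zeta$ with $w=1$. By (6), the error in the lemma is at most $C\zeta+o(1)$. Let $\zeta\to0$. ∎

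**Lemma 4.** *There is a random $F\in\mathcal H$ that satisfies (9) and $\mathbb E\|F-T\|\to0$.*

*Proof.* The cost is jointly convex in the pair of measures $(b\nu,\nu)$. So $R$ is convex, with $R\ge R(0)=0$. Maximizing over $b$ and then over $\nu$ shows that its conjugate $R^*(u)=\sup_f\{\langle u,f\rangle-R(f)\}$ satisfies
$$nR^*(u)=\sup_\nu\Big\{\frac{n^2}2\int\langle u,\varphi_v\rangle^2d\nu-ND(\nu\|\gamma)\Big\}=N\log\int e^{n^2\langle u,\varphi_v\rangle^2/(2N)}d\gamma. \tag{11}$$

The function $R_\delta(t)=\inf_f\{R(f)+\delta^{-1/2}\|f-t\|\}$ is finite, convex and $\delta^{-1/2}$-Lipschitz. Let $u_t$ be its subgradient of least norm at $t$. Then $\|u_t\|\le\delta^{-1/2}$ and $u_0=0$. Since $R\ge R_\delta$,
$$R^*(u_t)\le\langle u_t,t\rangle-R_\delta(t). \tag{12}$$

Put $n'=n(1-k/N)$, and let $u$ depend only on $(U,V_U)$. Under $\pi$, given $(U,V)$, the variable
$$n'\langle u,s_{U^c}\rangle=\frac n{\sqrt N}\sum_{j\notin U}(\Pi A)_j\langle u,\varphi_{V_j}\rangle$$
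is centered Gaussian with variance at most $\frac{n^2}N\sum_{j\notin U}\langle u,\varphi_{V_j}\rangle^2$. Integrating over $A$ and $V_{U^c}$ and using (11) bounds its exponential moment by $e^{n'R^*(u)}$. Summing over $u=u_t$ with $t\in\mathcal T$ gives
$$\mathbb E_{\pi\otimes P_U}\exp\big(n'[\langle u_T,s_{U^c}\rangle-R^*(u_T)]\big)\le e^{\theta_n}.$$
By (4), (12) and item 2 of Lemma 2,
$$D(P_W\|\pi)+\theta_n\ge n'\big(\mathbb ER_\delta(T)-4\sqrt\delta\big).$$

Choose $F$ with $R(F)+\delta^{-1/2}\|F-T\|\le R_\delta(T)+\delta$. Since $n'/n\to1$ and $D(P_W\|\pi)\le Cn$, both claims follow. ∎

*Proof of Proposition 1.* The construction of $F$ does not involve $\beta$. By Lemma 4 and Lipschitz continuity, it suffices to prove (7) and (8) with $T$ in place of $F$. Lemma 3 with $w=1$ gives (7).

Let $\mu$ be the joint law of $(U,W)$ and $Z_1$, and let $\mu_0$ be the product of these two marginals. Independence of the samples and symmetry give $I(W;S)\ge nD(\mu\|\mu_0)$. Define a probability measure $\mu_1$ by
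$$d\mu_1\propto e^{\tilde\ell(T,z)-\beta\ell(f_W(x),y)}\,d\mu_0 .$$
Apply Lemma 3 with $w=e^{\tilde\ell}$, first to $\chi(u)=e^{-\beta u}$ and then to $\chi(u)=ue^{-\beta u}$. It shows that the normalizing constant is $1+o(1)$ and that the mean loss under $\mu_1$ is $\mathbb Ee_E(T)+o(1)$. Therefore
$$D(\mu\|\mu_0)=D(\mu\|\mu_1)+\mathbb E\tilde\ell(T,Z_1)-\beta\,\mathbb EL_E+o(1).$$

Since $I(T;Z_1)\le I(T;S)/n\to0$ and $0\le\tilde\ell\le\beta$, Pinsker's inequality gives $\mathbb E\tilde\ell(T,Z_1)=\mathbb E\Lambda(T)+o(1)$. It also gives $D(\mu\|\mu_1)\ge2(\mathbb EL_E-\mathbb Ee_E(T))^2-o(1)$. This proves (8). ∎

### A.4 Achievability

**Proposition 2.** *Let $\operatorname{cost}(\nu,b)\le C$ and $f=\int b\varphi_v\,d\nu$. Let $q_z$ be laws on $\mathbb R$ with $dq_z/dg\le C$ and mean $\kappa(x)u(z)$, where $|u|\le C$. Draw $V\sim\nu^{\otimes N}$ independently of $S$. There are an event $\mathcal G$ of probability $1-o(1)$, determined by $V$, and laws $Q_{V,S}$ for $A$ such that*
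$$\mathbb E\big[\mathbf 1_{\mathcal G}D(Q_{V,S}\|g^{\otimes N})\big]\le\tfrac12\int b^2d\nu+n\,\mathbb ED(q_Z\|g)+o(n), \tag{13}$$
$$f_W(X_i)=f(X_i)+\kappa(X_i)\xi_i+e_i,\qquad \mathbb E\big[\mathbf 1_{\mathcal G}|e|^2\big]=o(n), \tag{14}$$
*where $\xi_i\sim q_{Z_i}$ given $(V,S)$.*

*Proof.* Lemma 1 applies to $V$. Let $\delta\to0$ slowly enough that $m'\log(1/\delta)=o(n)$ and that $\mathcal G=\{n\|\Psi\|_{\mathrm{op}}^2\le\delta\}$ has probability $1-o(1)$. Below, all expectations over $V$ are restricted to $\mathcal G$.

*Gram matrix.* Let $M$ be the $n\times N$ matrix with $(Ma)_i=(\Psi a)(X_i)$. Put $\Gamma=MM^\top$, and let $\Sigma$ be the diagonal matrix with entries $\kappa^2(X_i)$. Write $\mathbf u=(u(Z_i))_i$.

The entries of $\Gamma$ are values of the kernel $\tilde K=\Psi\Psi^*$. On $\mathcal G$, both $\|\tilde K\|_{\mathrm{op}}$ and $\|\tilde K\|_{\mathrm{HS}}^2$ are at most $\delta/n$. Hence $\mathbb E\sum_{i\ne j}\Gamma_{ij}^2\le\delta n$, so the off-diagonal part of $\Gamma$ has expected trace norm at most $n\sqrt\delta$. With $\bar u(x)=\mathbb E[u(Z)\mid X=x]$, we also have
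$$\mathbb E_S\Big(\sum_{j\ne i}\Gamma_{ij}u(Z_j)\Big)^2\le n^2\|\tilde K\bar u\|^2+Cn\|\tilde K\|_{\mathrm{HS}}^2\le C\delta .$$
The diagonal entries of $\Gamma$ lie in $[0,1]$ and are controlled by Lemma 1. Together these estimates give
$$\mathbb E\|\Gamma-\Sigma\|_1=o(n),\qquad \mathbb E|(\Gamma-\Sigma)\mathbf u|^2=o(n). \tag{15}$$

*Construction.* Since $M\Pi=0$ and $N-m'\ge n$, we can write $M=\Gamma^{1/2}O$, where $O$ has orthonormal rows and $O\Pi=0$. Draw independent $\xi_i\sim q_{Z_i}$, and let $\xi^\circ=\xi-\Sigma^{1/2}\mathbf u$ be the centered vector. Let $A^\circ\in\mathbb R^N$ have three independent orthogonal components:

* $\Pi A^\circ\sim\mathcal N(0,\delta^2\Pi)$;
* $OA^\circ=\xi^\circ$;
* a standard Gaussian vector on the remaining subspace.

Let $Q_{V,S}$ be the law of
$$A=A^\circ+a^*+M^\top\mathbf u,\qquad a_j^*=b(V_j)/\sqrt N .$$

*Divergence.* Translating a centered law by a vector $a$ adds $|a|^2/2$ to its divergence from a standard Gaussian. Thus
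$$D(Q_{V,S}\|g^{\otimes N})\le m'\log\tfrac1\delta+\sum_iD(q_{Z_i}\|g)+\tfrac12|a^*|^2+\mathbf u^\top Ma^*+\tfrac12\mathbf u^\top(\Gamma-\Sigma)\mathbf u .$$
Here $\mathbb E|a^*|^2\le\int b^2d\nu\le Cn$ and $\mathbb E|Ma^*|^2=n\,\mathbb E\|\Psi a^*\|^2\le C\delta n$. With $|\mathbf u|\le C\sqrt n$ and (15), this proves (13).

*Outputs.* The error in (14) is
$$e_i=(\Phi a^*-f)(X_i)+(\Phi\Pi A^\circ)(X_i)+\big((\Gamma^{1/2}-\Sigma^{1/2})\xi^\circ\big)_i+\big((\Gamma-\Sigma)\mathbf u\big)_i .$$
The first term has mean square at most $N^{-1}\int b^2d\nu\to0$. The second has mean square at most $\delta^2$.

The coordinates of $\xi^\circ$ are independent and centered, with bounded variances. So the third term has conditional expected squared norm at most $C\|\Gamma^{1/2}-\Sigma^{1/2}\|_{\mathrm{HS}}^2$. The inequality of Powers and Størmer (1970) states that $\|\Gamma^{1/2}-\Sigma^{1/2}\|_{\mathrm{HS}}^2\le\|\Gamma-\Sigma\|_1$ for positive semidefinite matrices. Hence (15) controls the last two terms. ∎

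### A.5 Completing the Proof

Let $\mathcal F=-\frac1n\mathbb E\log\mathcal Z(S)\in[0,\beta]$. By (4), $\mathcal F$ is the minimum of $\beta\,\mathbb EL_E+\frac1n\mathbb ED(P_{W|S}\|\pi)$ over all algorithms. The Gibbs algorithm attains this minimum, so for it
$$\mathcal F=\beta\,\mathbb EL_E+\tfrac1nI(W;S)+\tfrac1nD(P_W\|\pi). \tag{16}$$

Choose $(\nu,b)$ and the corresponding $f$ with $\Lambda(f)+\operatorname{cost}(\nu,b)\le J^*+1/n$. The cost is bounded because $J^*\le J(0)\le\beta$. The laws $q_z=q_{f,z}$ have density at most $e^\beta$ with respect to $g$. Their means have absolute value at most $C\kappa(x)$: this follows by Gaussian integration by parts for a Lipschitz loss, and from $\kappa\ge\kappa_0$ for the 0–1 loss.

Run the algorithm of Proposition 2, taking $A\sim g^{\otimes N}$ off $\mathcal G$. By (6) and (14), its expected training error is at most $e_E(f)+C\zeta+o(1)$ for every $\zeta>0$. Then (2) and (13) give $\mathcal F\le J^*+o(1)$.

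The Gibbs algorithm satisfies the hypotheses of Proposition 1, since $\mathcal F\le\beta$. Adding (8) and (9) and using (16),
$$J^*+o(1)\ \ge\ \mathcal F\ \ge\ \mathbb EJ(F)+2\big(\mathbb EL_E-\mathbb Ee_E(F)\big)^2-o(1).$$
Since $J(F)\ge J^*$, both $\mathcal F$ and $\mathbb EJ(F)$ equal $J^*+o(1)$, and $\mathbb EL_E=\mathbb Ee_E(F)+o(1)$. Moreover, (8) and (9) hold with equality up to $o(1)$. Hence
$$\tfrac1nI(W;S)=\mathbb E[\Lambda(F)-\beta e_E(F)]+o(1).$$
By (1) and (7),
$$\tfrac1nL(W;S)=\beta\,\overline{\mathrm{gen}}-\tfrac1nI(W;S)=\mathbb E[\beta e_P(F)-\Lambda(F)]+o(1).$$
By (2), these are the stated formulas. ∎

## B Corollaries and Example Details

### B.1 Proof of Corollary 1

Theorem 1 holds along every sequence of problems satisfying its assumptions. Arguing by contradiction, there is therefore $\zeta=\zeta(\delta,\beta,B)>0$ such that its errors are at most $\delta$ whenever $1/n$, $n/N$, $m/n$ and $n\|K_1\|_{\mathrm{HS}}^2$ are all at most $\zeta$.

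Let $\mu_1\ge\mu_2\ge\cdots$ be the eigenvalues of $K$, and let $K_0$ retain the first $m=\lfloor\zeta n\rfloor$. Then $\|K_1\|_{\mathrm{HS}}^2\le\mu_{m+1}$. If $n\mu_{m+1}>\zeta$ and $2^j\le m+1<2^{j+1}$, then $2^j\mu_{2^j}>\zeta^2/2$. Since $\sum_j2^j\mu_{2^j}\le2\operatorname{tr}K\le2$, this happens for at most $4/\zeta^2$ values of $j$. The corresponding $n$, together with those below $1/\zeta$, lie in a bounded number of dyadic intervals. ∎

### B.2 Proof of Corollary 2

The lower bound follows from (1). For the upper bound, fix $f$ and $z$, and let $\psi(\xi)=\ell(f(x)+\kappa(x)\xi,y)$. Let $P_t$ be the Ornstein–Uhlenbeck semigroup. The function $\chi=\int_0^\infty e^{-t}P_t\psi'\,dt$ solves Stein's equation $\xi\chi-\chi'=\psi-\mathbb E_g\psi$ and satisfies $|\chi|\le B\kappa(x)$. Integration by parts under $q\propto e^{-\beta\psi}g$ gives
$$\mathbb E_g\psi-\mathbb E_q\psi=\beta\,\mathbb E_q[\chi\psi']\le\beta B^2\kappa^2(x).$$
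Average over $z$ and apply Theorem 1. ∎

### B.3 The Kernel of (3)

The pre-activations at $x$ and $x'$ have variance $2$ and correlation $(1+t)/2$, where $t=x\cdot x'/d$. Expanding $\sigma(\sqrt2\,\cdot)$ in orthonormal Hermite polynomials gives
$$K(x,x')=\sum_jc_j^2\Big(\frac{1+t}2\Big)^j=\sum_ib_it^i,\qquad \sum_ib_i\le1 .$$
A bounded non-constant function is not a polynomial. So infinitely many $c_j$ are nonzero, and every $b_i$ is positive.

Let $K_0$ consist of the terms with $i\le l$. Its rank is $O(d^{\,l})$. The remainder satisfies $|K_1|\le|t|^{l+1}$, so sub-Gaussianity gives $\|K_1\|_{\mathrm{HS}}^2=O(d^{-l-1})$. Thus (A2) holds with $\kappa^2=\sum_{i>l}b_i>0$.

### B.4 The Functional for the 0–1 Loss

Write $\eta$ for $\mathbb P(Y=1\mid X)$ and $\mathrm{kl}$ for the binary KL divergence. Put
$$p_f=G(f/\kappa),\qquad \tilde p_f=\varepsilon_\beta+(1-2\varepsilon_\beta)p_f .$$
Then $e^{-\tilde\ell}$ equals $(1+e^{-\beta})\tilde p_f$ for $y=1$ and $(1+e^{-\beta})(1-\tilde p_f)$ for $y=-1$. Consequently,
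$$\Lambda(f)=\mathbb E\big[h(\eta)+\mathrm{kl}(\eta\|\tilde p_f)\big]-\log(1+e^{-\beta}), \tag{17}$$
$$e_P(f)=\mathbb E[\eta(1-p_f)+(1-\eta)p_f],\qquad e_E(f)=\varepsilon_\beta\,\mathbb E\Big[\frac{\eta(1-p_f)}{\tilde p_f}+\frac{(1-\eta)p_f}{1-\tilde p_f}\Big]. \tag{18}$$

Let $\tilde p^*$ be $\eta$ clipped to $[\varepsilon_\beta,1-\varepsilon_\beta]$, and let $J_0$ be (17) evaluated at $\tilde p^*$. For $p$ in this interval,
$$\mathrm{kl}(\eta\|p)-\mathrm{kl}(\eta\|\tilde p^*)-\mathrm{kl}(\tilde p^*\|p)=(\eta-\tilde p^*)\log\frac{\tilde p^*(1-p)}{p(1-\tilde p^*)}\ge0 .$$
Pinsker's inequality and $R\ge0$ then give
$$J(f)\ge J_0+2\|\tilde p_f-\tilde p^*\|^2. \tag{19}$$

For random labels, $\eta=\tilde p^*=1/2$ and $J(0)=J_0$. Theorem 1 and (19) give $p_F\to1/2$ in mean square. The limits in Section 2.2 follow from (2), (17) and (18).

## C Proof of Theorem 2

The laws of $\Theta^\top X$ are tight, so it suffices to work along a subsequence on which they converge weakly to a law $\mu$. For $\beta=\infty$, define $\Lambda(f)=-\mathbb E\log G(Yf(X)/\kappa)$. Then (17) still holds, with $J_0=\mathbb Eh(\eta)$.

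### C.1 The Optimal Signal Is Cheap

**Lemma 5.** *For $\beta\in(0,\infty]$ and $\zeta>0$, there is $(\nu,b)$ with $\nu\ge\gamma/2$ and $\operatorname{cost}(\nu,b)\to0$, such that $f=\int b\varphi_v\,d\nu$ is bounded uniformly in $n$ and $\Lambda(f)\le J_0+\zeta+o(1)$.*

*Proof.* Evaluate (17) under $\mu$, for functions on $\mathbb R^r$. This functional is continuous on $L^2(\mu)$, since $(\log G)'$ grows at most linearly. Its infimum is $\lim J_0$, as one sees by truncating the pointwise minimizer.

For bounded non-constant $\sigma$, finite $\sigma$-networks are dense in $L^2(\mu)$ for every finite measure $\mu$ (Hornik, 1991, Theorem 1). By weak convergence, there is thus a network
$$f_0(x)=\sum_{i=1}^Mc_i\,\sigma(t_i+w_i\cdot\Theta^\top x),$$
with $M,c_i,t_i,w_i$ independent of $n$, such that $\Lambda(f_0)\le J_0+\zeta/2+o(1)$.

For a small fixed $\delta>0$, let $\nu_i=\mathcal N\big((t_i,\sqrt d\,\Theta w_i),\delta^2I\big)$. Then $D(\nu_i\|\gamma)=O(d)$. With $p=(Nd)^{-1/2}$, set
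$$\nu=(1-p)\gamma+\frac pM\sum_i\nu_i,\qquad b=\sum_ic_i\frac{d\nu_i}{d\nu}.$$
Convexity gives $D(\nu\|\gamma)=O(pd)$. Also $|b|=O(1/p)$ and $\int|b|\,d\nu=O(1)$, so $\int b^2d\nu=O(1/p)$. The cost is therefore $O(\sqrt{Nd}/n)\to0$.

Since $\sigma$ is Lipschitz, $|f-f_0|\le C\delta$ everywhere. Taking $\delta$ small enough proves the lemma. ∎

### C.2 Finite $\beta$

Lemma 5 and (19) give $J^*=J_0+o(1)$. By Theorem 1 and (19), $\tilde p_F-\tilde p^*\to0$ in mean square. Substitute $\tilde p^*$ into (17) and (18), and use (2). By symmetry we may assume $\eta=\varepsilon$ at a given input.

* If $\varepsilon\le\varepsilon_\beta$, the limiting value of $p_F$ is $0$. Both errors equal $\varepsilon$, and the information term is $0$.
* If $\varepsilon>\varepsilon_\beta$, the limiting value is $p=(\varepsilon-\varepsilon_\beta)/(1-2\varepsilon_\beta)$. The test error is $\varepsilon+(1-2\varepsilon)p$ and the training error is $\varepsilon_\beta$. The information term is $h(\varepsilon)-\log(1+e^{-\beta})-\beta\varepsilon_\beta=h(\varepsilon)-h(\varepsilon_\beta)$.

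Averaging over the input proves the theorem for $\beta<\infty$.

### C.3 Zero Temperature

Let $\mathcal Z_\infty(S)=\pi(L_E=0)$. Let $\mathcal S$ be the event that $|X_i\cdot X_j|\le d^{3/4}$ for all $i\ne j$. By sub-Gaussianity, $\mathbb P(\mathcal S)\to1$. We first show that
$$\mathbb E\big[-\mathbf 1_{\mathcal S}\log\mathcal Z_\infty(S)\big]\le n\,\mathbb Eh(\eta)+o(n). \tag{20}$$

Take $(\nu,b)$ and $f$ from Lemma 5 with $\beta=\infty$. Let $q_z$ be $g$ conditioned on $y(f(x)+\kappa\xi)>0$. Since $f$ is bounded, Proposition 2 applies, and $\mathbb ED(q_Z\|g)=\Lambda(f)$. It remains to remove the errors $e_i$, so that every sample is classified correctly.

*A well-conditioned Gram matrix.* Let $i_0=4l+8$ and $c_0=b_{i_0}/8$, with $b_i$ as in Appendix B.3. On $\mathcal S$, the matrix with entries $(X_i\cdot X_j/d)^{i_0}$ has unit diagonal and off-diagonal row sums $o(1)$. So the Gram matrix of $K$ is at least $4c_0I$.

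Let $\hat\Gamma_{ij}=\frac1N\sum_t\varphi_{V_t}(X_i)\varphi_{V_t}(X_j)$, where $V\sim\nu^{\otimes N}$. This is a sum of independent positive matrices of norm at most $n/N$. Its mean is at least $2c_0I$, because $\nu\ge\gamma/2$. The matrix Chernoff bound (Tropp, 2012, Theorem 1.1) gives
$$\mathbb P_V(\hat\Gamma\not\succeq c_0I)\le n\,e^{-c_0N/(4n)}\to0 .$$
Hence $\mathcal G_S=\mathcal G\cap\{\hat\Gamma\succeq c_0I\}$ has probability $1-o(1)$, uniformly over $S\in\mathcal S$.

*Exact interpolation.* Fix $V\in\mathcal G_S$ and a large constant $\lambda$. Let $\mathcal Z_V$ be the probability that $L_E=0$ when $A\sim g^{\otimes N}$. Signs are invariant under scaling, so we may replace $A$ by $\lambda A'+A''$, where $A'$ and $A''$ are independent standard Gaussian vectors.

The outputs of $A''$ on the training inputs have law $\mathcal N(0,\hat\Gamma)$. Write them as the sum of an $\mathcal N(0,c_0I)$ vector and an independent Gaussian vector $\xi'$, whose coordinates have variance at most $1$. With $\psi(t)=-\log G(t/\sqrt{c_0})$,
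$$\mathcal Z_V=\mathbb E\exp\Big(-\sum_i\psi\big(\lambda Y_if_{(A',V)}(X_i)+Y_i\xi_i'\big)\Big).$$
Put $\bar\psi(t)=\int\psi(t+\xi)\,g(d\xi)$. Since $\psi$ is convex, $\mathbb E\psi(t+Y_i\xi'_i)\le\bar\psi(t)$. Changing the law of $A'$ to $Q_{V,S}$ in (4) therefore gives
$$-\log\mathcal Z_V\le D(Q_{V,S}\|g^{\otimes N})+\sum_i\mathbb E_{Q_{V,S}}\,\bar\psi(\lambda\tau_i+\lambda Y_ie_i), \tag{21}$$
where $\tau_i=Y_i(f(X_i)+\kappa\xi_i)$ is positive and has bounded density.

The function $\bar\psi$ is non-negative and integrable on $(0,\infty)$. For $t>0$ it satisfies $\bar\psi(t+e)\le\bar\psi(t)+C(|e|+e^2)$. By (14), the sum in (21) has expectation on $\mathcal G$ at most $Cn/\lambda+o(n)$, with $C$ independent of $\lambda$.

*Integrating over $V$.* For any event $E$, the chain rule gives $P(E)\,D(P(\cdot\mid E)\|Q)\le D(P\|Q)+\log2$. Apply (4) with the law $\nu^{\otimes N}(\cdot\mid\mathcal G_S)$. For $S\in\mathcal S$, this gives
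$$-(1-o(1))\log\mathcal Z_\infty(S)\le ND(\nu\|\gamma)+\log2+\mathbb E_V\big[-\mathbf 1_{\mathcal G_S}\log\mathcal Z_V\big].$$
Average over $S$, and use (13), (21) and Lemma 5. Letting $n\to\infty$, then $\lambda\to\infty$, and then $\zeta\to0$ proves (20).

*The test error.* Modify the algorithm to sample from $\pi$ off $\mathcal S$. This changes both errors by $o(1)$. The modified algorithm is symmetric and has $\mathbb EL_E\to0$. By (20), it satisfies $\mathbb ED(P_{W|S}\|\pi)\le n\,\mathbb Eh(\eta)+o(n)$.

Apply Proposition 1 with an auxiliary finite $\beta$. Adding (8) and (9) and using (17) gives
$$\mathbb E\,\mathrm{kl}(\eta\|\tilde p_F)\le\log(1+e^{-\beta})+o(1).$$
The function $F$ does not depend on $\beta$, and $|\tilde p_F-p_F|\le\varepsilon_\beta$. Applying Pinsker's inequality and letting $\beta\to\infty$ after $n\to\infty$ shows that $p_F-\eta\to0$ in mean square. By (7) and (18),
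$$\mathbb EL_P=\mathbb E[2\eta(1-\eta)]+o(1)=\mathbb E[2\varepsilon(1-\varepsilon)]+o(1).\qquad∎$$
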